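# Descent in Norm for Split Feasibility Problems in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an iterative method for the consistent split feasibility problem $x\in C$, $Ax\in Q$, where the domain of $A$ is a uniformly convex Banach space and its range lies in an arbitrary Banach space. The iterates converge strongly to a solution and satisfy
$$\|x_m-w\|\le\Lambda\|x_n-w\|\quad\text{for all } m\ge n\text{ and every solution } w,$$
where $\Lambda$ depends only on the modulus of convexity. Thus Fejér monotonicity in the norm is available, up to a constant, in every $L_p$ with $1<p<\infty$. The best residual decays at a polynomial rate, and the convergence is linear when the problem is boundedly linearly regular. The constant cannot be taken close to $1$ in a non-Hilbert space of dimension at least three. Methods that converge to the Bregman projection of their starting point admit no such constant, even in $\ell_p^2$ with $p>2$. Our method evaluates the constraints once per iteration, but it also projects onto polyhedra built from earlier cuts, and its constants are very large.

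## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets, and let $A:E_1\to E_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}. \tag{1}$$
We always assume that $\Omega\neq\emptyset$.

In Hilbert spaces, Byrne's CQ algorithm [6] and the classical projection methods are Fejér monotone: the distance to each solution never increases. Much of their theory rests on this property [2]. It says that an accuracy, once reached, is never lost. It does not give strong convergence, as Hundal's example shows [13]; see also [4].

Outside Hilbert spaces, metric projections can increase the distance to a solution. The usual remedy [3] is to replace the norm by the Bregman distance
$$\Delta_p(x,y)=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\langle J^px,y-x\rangle ,$$
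where $J^p$ is the duality mapping, and the metric projection $P$ by the Bregman projection $\Pi$. Schöpfer, Schuster and Louis [16] obtained weak convergence for (1) in this way, assuming a weakly continuous duality mapping. Wang [19] obtained strong convergence to $\Pi_\Omega x_1$ by a hybrid method. Shehu [17] then proved the following theorem.

**Theorem 1.1** ([17]). *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, and let $u,x_1\in C$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\gamma_n\le\limsup\gamma_n<1$. If the steps $t_n$ are sufficiently small and bounded away from zero, then the sequence*
$$J^py_n=J^px_n-t_nA^*J^p(Ax_n-P_QAx_n),\qquad x_{n+1}=\Pi_C(J^p)^{-1}(\alpha_nJ^pu+\beta_nJ^px_n+\gamma_nJ^py_n)$$
*converges strongly to $\Pi_\Omega u$.*

In [17], the descent property is singled out as the main advantage of Bregman projections over metric ones. That property concerns $\Delta_p$, whereas errors are measured in the norm. On bounded subsets of $L_p$, $p>2$, Bregman monotonicity gives only $\|x_m-w\|\le c\|x_n-w\|^{2/p}$. Proposition 3.11 shows that this loss does occur. This leads to the following question.

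**Question.** Is there a strongly convergent method for (1) in $L_p$, $1<p<\infty$, such that
$$\|x_m-w\|\le\Lambda\|x_n-w\|\qquad(m\ge n,\ w\in\Omega), \tag{2}$$
with a constant $\Lambda$ that depends only on $p$?

In $\ell_p^k$, a Euclidean Fejér monotone method satisfies (2) with $\Lambda=k^{|1/2-1/p|}$. We know of no earlier method whose constant is independent of the dimension when $p\ne2$.

We answer the question affirmatively for every uniformly convex $E_1$, with no smoothness assumption and no assumption on $E_2$ (Theorem 3.2 and Corollary 3.8). The same method converges linearly under ordinary bounded linear regularity, without knowing the regularity constant. By comparison, the linear rates of Bargetz and Medjic [1] for iterated Bregman projections use a Bregman version of regularity, which can fail for two planes in $\ell_3^3$.

The method keeps an outer approximation of $\Omega$ and follows the point of it nearest to an anchor. This idea comes from Haugazeau [11]; see also [9, 18]. Restarts at many scales are used for convex minimization in [15]. Following a decreasing sequence of convex sets is also the subject of nested convex body chasing [5], where the cost is the total path length and the bounds depend on the dimension.

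The new difficulty is that (2) makes every past iterate an anchor. Corrections are needed at all scales, and a correction at a coarse scale may itself violate (2) at a finer one. We therefore carry out each correction as a drift spread over finer steps. Organizing this drift loses a little accuracy at each scale, and these losses must not accumulate. Uniform convexity gives the alternative that prevents accumulation. If the path, with the drift subtracted, is almost straight, then it cannot travel far from a nearby solution. If it bends, it has produced more drift than its displacement requires, and the surplus pays for the loss.

## 2. Preliminaries

Throughout, $E$ is a uniformly convex real Banach space with modulus
$$\delta_E(t)=\inf\{1-\tfrac12\|u+u'\|:\ \|u\|,\|u'\|\le1,\ \|u-u'\|\ge t\}.$$
The modulus is nondecreasing, and $0<\delta_E(t)\le t/2$ for $0<t\le2$. We put $\delta=\delta_E(1/2)\le1/4$. The metric projection onto a nonempty closed convex set $D$ is denoted by $P_D$.

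The first lemma is a form of Clarkson's strengthened triangle inequality [8].

**Lemma 2.1.** *Let $D$ be convex, $x,w\in D$, $a\in E$ and $h=\|x-a\|$. If $\operatorname{dist}(a,D)\ge h/2$, then*
$$\|x-w\|\le\|a-w\|+(1-2\delta)h .$$

*Proof.* We may assume $h>0$. If $\|x-w\|\le h$, the claim follows from $\|a-w\|\ge h/2$. Otherwise let $u\in[x,w]\subset D$ satisfy $\|u-x\|=h$. Then $\|u-a\|\ge h/2$, so $m=(u+a)/2$ satisfies $\|x-m\|\le(1-\delta)h$. Hence
$$\|x-w\|\le(1-\delta)h+\tfrac12\|a-w\|+\tfrac12(\|x-w\|-h),$$
which is the claim. ∎

**Lemma 2.2.** *Let $D'\subset D$ be nonempty closed convex sets, let $\operatorname{dist}(a,D')\le\rho$, and let $\|P_{D'}a-P_Da\|\ge\mu\rho>0$. Then*
$$\operatorname{dist}(a,D')-\operatorname{dist}(a,D)\ge\tfrac12\mu\,\delta_E(\mu)\rho .$$

*Proof.* Write $d\le d'$ for the distances from $a$ to $D$ and $D'$. Then $d'\ge\mu\rho/2$. The midpoint of the two projections lies in $D$, so $d\le(1-\delta_E(\mu))d'$. ∎

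We describe the problem by a *residual*. This is a convex $1$-Lipschitz function $\psi:E\to[0,\infty)$ whose zero set $\Omega$ is nonempty. For (1) we take $E=E_1$ and
$$\psi(x)=\max\{\operatorname{dist}(x,C),\ \operatorname{dist}(Ax,Q)/\|A\|\}. \tag{3}$$
Note that $\psi(x)\le\|x-w\|$ for every $w\in\Omega$.

**Lemma 2.3.** *Let $D\supset\Omega$ be closed and convex, $x\in D$, $0<\rho\le\psi(x)$ and $\xi\in\partial\psi(x)$. Then one of the half-spaces*
$$H_t=\{y:\langle\xi,x-y\rangle\ge t\},\qquad 0\le t\le\rho,$$
*satisfies $\operatorname{dist}(x,D\cap H_t)=\rho$. All of them contain $\Omega$.*

*Proof.* The subgradient inequality gives $\Omega\subset H_t$. The function $f(t)=\operatorname{dist}(x,D\cap H_t)$ is therefore finite on $[0,\rho]$. It is convex, and it is lower semicontinuous because closed balls are weakly compact. Hence it is continuous on $[0,\rho]$. Finally, $f(0)=0$, and $f(\rho)\ge\rho$ because $\|\xi\|\le1$. ∎

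We fix the following constants, in the order written. The numbers $M$, $\varepsilon$ and $R$ are chosen to be integer powers of $2$.
$$M\ge48/\delta,\qquad \varepsilon\le\tfrac18\delta_E\big(\tfrac1{2M}\big),$$
$$K=2/\varepsilon,\qquad\lambda=\varepsilon/32,\qquad\theta=\lambda/K,\qquad\mu=\theta\lambda/16,\qquad B=16KM,$$
$$N=\Big\lceil\Big(2+\frac{2K}\lambda\Big)\Big(2+\frac1\mu\Big)\Big(1+\frac2{\mu\,\delta_E(\mu)}\Big)\Big\rceil,\qquad R\ge 9BN/\mu .$$
They depend only on $\delta_E$, and they satisfy
$$\varepsilon\le\frac1{32M},\qquad K\ge64M,\qquad 6\theta K\le\varepsilon\le\delta,\qquad 2\mu\le\frac1M\le\frac\delta4 . \tag{4}$$

## 3. Main Results

The state of the method is a pair $(x,D)$, where $D\supset\Omega$ is a polyhedron and $x\in D$. The state changes only at *jumps*. Jump $n$ takes the state $(x_n,D_n)$ at time $n$ to the state at time $n+1$, and $D_{n+1}\subset D_n$.

A *guide* is a pair $G=(o,z)$ of distinct points, created at a time when $o=x$ and $z\in D$. Its length is $L=\|z-o\|$, and its direction is $v=(z-o)/L$. The guide is *alive* as long as
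$$\|x-o\|\le\theta L\quad\text{and}\quad\operatorname{dist}(z,D)\le\theta L$$
have held at all times since its creation. Afterwards it is *dead*.

Each guide has a nondecreasing counter $s(n)$, initially zero, called its *drift*. For this guide and $k\le n$ we put
$$y(n)=x_n-s(n)v,\qquad \sigma(k,n)=\frac{s(n)-s(k)}K-\|y(n)-y(k)\| .$$
We call $\sigma$ the *surplus*. It is superadditive: $\sigma(k,m)\ge\sigma(k,n)+\sigma(n,m)$ for $k\le n\le m$. The symbol $\emptyset$ denotes the absence of a guide. It counts as always alive, with $s=0$ and $v=0$.

**Algorithm 3.1.** Choose $x_1\in E$ and put $D_1=E$. Call
$$\mathrm{Stage}(16^j\psi(x_1),\emptyset),\qquad j=0,1,2,\dots,$$
in succession. If $\psi(x_n)=0$ at some time $n$, stop and put $x_m=x_n$ for $m>n$. The procedures are as follows.

**Stage$(\rho,G)$.** Let $k$ be the time of the call. At each time $n$ of the stage, write
$$t=s(n)-s(k),\qquad a=x_k+tv,\qquad h=\|x_n-a\|,\qquad d=\operatorname{dist}(a,D_n).$$

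If $\psi(x_k)\ge\rho$, the stage is *simple*. It makes the following jump and returns.

- Use Lemma 2.3 to intersect $D$ with a half-space so that $\operatorname{dist}(x,D)=\rho$.
- If $G\ne\emptyset$ and the new $D$ satisfies $\operatorname{dist}(z,D)\le\theta L$, replace $x$ by $P_D(x+2K\rho v)$ and add $2K\rho$ to the drift of $G$. Otherwise replace $x$ by $P_Dx$.

If $\psi(x_k)<\rho$, the stage is *compound*. While $h<\rho$ and $G$ is alive, it performs a *round*, which is the first applicable item below.

- **(I)** If $G\ne\emptyset$, $h-d\le\varepsilon\rho$ and $t<K(h+\varepsilon\rho)$, call $\mathrm{Run}(\rho/R,G,\Sigma)$. Here $\Sigma$ is the condition that the drift of $G$ has grown by at least $\lambda\rho$ in this round.
- **(II)** If $\|x-P_Da\|\ge\lambda\rho$, create the guide $G'=(x,P_Da)$ and call $\mathrm{Run}(\rho/R,G',\text{false})$.
- **(III)** Perform $\mathrm{Brake}(2\lambda\rho,\rho/R)$.

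**Run$(r,G,\Sigma)$.** Put $\rho=Mr$. The run is *halted* from the first time at which $G$ is dead or the condition $\Sigma$ holds. While it is not halted, it repeats the following *cycle*.

1. If $\psi(x)<\rho$, call the *inner run* $\mathrm{Run}(\rho/R,G,\Sigma')$. Here $\Sigma'$ holds at time $n$ if $\Sigma$ holds or $\sigma(k,n)\ge r$, where $k$ is the time of this call.
2. If the present run is not halted, call $\mathrm{Stage}(\rho,G)$.

After this loop, it performs $\mathrm{Brake}(Br,r)$ and returns.

**Brake$(r_1,r_0)$** abbreviates the sequence $\mathrm{Stage}(r_1,\emptyset),\ \mathrm{Stage}(r_1/2,\emptyset),\ \dots,\ \mathrm{Stage}(r_0,\emptyset)$.

A *call* is a stage or a run, and its first argument is its *radius*. Its times range from its opening to its return, both included. A call always waits for the call it has opened to return, so loop conditions take effect only between rounds or cycles. A stage is *free* if $G=\emptyset$ and *guided* otherwise.

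Informally, a compound stage keeps $x$ almost nearest to the anchor $a$. Rounds (II) make the necessary corrections, and rounds (I) carry out a correction requested at a coarser scale.

The algorithm is well defined. Every call other than a simple stage opens another call at once. A stage inside another stage has at most half its radius, and the same holds for a run inside another run. So the radii along an infinite nested chain tend to zero. If $\psi(x)>0$, a stage of small radius is simple, and a run of small radius calls a simple stage. The next jump is therefore reached after finitely many operations.

A guide created by a stage of radius $\rho_0$ has length $L\ge\lambda\rho_0$. It is used only by runs of radius $r\le\rho_0/R$ and by their guided stages. Hence every run satisfies
$$Br\le\theta L. \tag{5}$$

**Theorem 3.2.** *Let $E$ be a uniformly convex Banach space, and let $\psi:E\to[0,\infty)$ be convex and $1$-Lipschitz with nonempty zero set $\Omega$. Put*
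$$\Lambda=4BR^3/\varepsilon,\qquad \alpha=\log_2\big(N(R+2)\big).$$
*These constants depend only on $\delta_E$. For every $x_1\in E$, the sequence generated by Algorithm 3.1 has the following properties.*

*(i) It converges strongly to a point $x^*\in\Omega$.*

*(ii) $\|x_m-w\|\le\Lambda\|x_n-w\|$ for all $m\ge n$ and all $w\in\Omega$.*

*(iii) $\min_{1\le k\le m}\psi(x_k)\le\Lambda\operatorname{dist}(x_n,\Omega)\,(m-n+1)^{-1/\alpha}$ for all $m\ge n$.*

The proof uses five lemmas. When we consider a stage of radius $\rho$, or a run of radius $r=\rho/M$, we write
$$e=\mu\rho/N,\qquad\text{so that}\qquad 9B\rho/R\le e .$$

**Lemma 3.3.**

*(a) At all times of a stage of radius $\rho$ we have $h\le2\rho$, $t\le2K\rho$ and $h-d\le2\varepsilon\rho$. A compound stage has at most $N$ rounds and satisfies $h\le(1+\varepsilon)\rho$.*

*(b) When a free stage returns, $d\ge(1-2\varepsilon)\rho$. When a guided stage returns with its guide alive,*
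$$t\ge K\rho/2,\qquad d\ge h/2,\qquad h\le t/K+\mu\rho,$$
*and $h\le t/K$ if the stage is simple.*

*(c) If $k\le n$ are times of a run of radius $r$, then $\sigma(k,n)\ge-9Br$. If both are times of its loop, then $\sigma(k,n)\ge-10Mr$.*

*(d) After the last time at which a run of radius $r$ is not halted, it gains a drift of at most $2KMr$.*

*Proof.* Up to any fixed time, only finitely many calls have been opened. By induction, we may therefore assume the lemma for all calls inside the one considered. In particular, during $\mathrm{Brake}(r_1,r_0)$ the point $x$ stays within $4r_1$ of its initial position. No guide created before a brake gains drift during it.

*Simple stages.* If no drift is added, then $h=d=\rho$ on return, and the guide, if there is one, is dead. Otherwise $t=2K\rho\le L$ by (5), and the new polyhedron satisfies $\operatorname{dist}(x_k+Lv,D)\le2\theta L$. Convexity of the distance function gives
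$$h=d\le\rho+2\theta t\le2\rho=t/K .$$
This proves (a) and (b) for simple stages.

*Compound stages.* By (c) and (d), every run called by the stage has surplus at least $-e$ on each time interval. It also gains a drift of at most $e$ after its last unhalted time. We examine the three kinds of rounds.

In a round (I), the gain $\Delta t$ of $t$ is at most $\lambda\rho+e$. It is at least $\lambda\rho$ if the round ends with $G$ alive. At all times of the round, $h$ has increased by at most $\Delta t/K+e$ and $d$ has decreased by at most $\Delta t$. So $h$ and $h-d$ increase by at most $3\lambda\rho$, and $h-t/K$ increases by at most $e$.

In rounds (II) and (III), the anchor $a$ is fixed and $d$ does not decrease. Let $o,z,h_0,d_0$ be the values of $x,P_Da,h,d$ at the start of the round, and put $L'=\|z-o\|\le2\rho$.

In a round (II), let $t'$ be the drift of the new guide. Then
$$\Big\|x-o-\frac{t'}{L'}(z-o)\Big\|\le\frac{t'}K+e,\qquad e\le\frac{\theta L'}{16}. \tag{6}$$
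While the new guide is alive, this gives $t'\le2(\theta L'+e)$. Hence $t'\le3\theta L'$ throughout the round, and (6) yields
$$h\le h_0-\frac{t'}{L'}(h_0-d_0)+\frac{t'}K+e .$$
Thus $h$ increases by at most $\lambda\rho$. It increases by at most $e$ if $h_0-d_0>\varepsilon\rho$, because $K=2/\varepsilon$.

When this round ends, the new guide is dead. So either $\operatorname{dist}(z,D)>\theta L'$, or $\|x-o\|>\theta L'$ has occurred. In the second case (6) gives $t'\ge\theta L'/2$, and then $\|x-z\|\le L'-\theta L'/4$ at the end of the round. Since $\theta L'\ge16\mu\rho$, at that time
$$\operatorname{dist}(z,D)\ge16\mu\rho\qquad\text{or}\qquad\|x-z\|\le L'-4\mu\rho . \tag{7}$$

In a round (III), $h$ increases by at most $8\lambda\rho$. If the round ends, then (b) applied to its first stage gives $\operatorname{dist}(o,D)\ge\frac32\lambda\rho$. Since $L'<\lambda\rho$, the first alternative of (7) holds.

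We now count the rounds. A round (I) starts only when $t<K(1+\varepsilon)\rho$. Hence $t\le2K\rho$ throughout, and there are at most $1+2K/\lambda$ such rounds.

Consider a string of consecutive rounds of the other two kinds. Divide it into groups, starting a new group whenever $z$ is at distance at least $\mu\rho$ from the first $z$ of the current group. Since $d<\rho$ at the start of every round, Lemma 2.2 shows that there are at most $1+2/(\mu\delta_E(\mu))$ groups. Within a group, consecutive points $z$ differ by less than $2\mu\rho$. By (7), $L'$ then drops by at least $2\mu\rho$ from one round to the next. So a group has at most $1+1/\mu$ rounds, and the stage has at most $N$ rounds.

Each round starts with $h<\rho$, so $h\le\rho+8\lambda\rho\le(1+\varepsilon)\rho$ throughout. A round that starts with $h-d>\varepsilon\rho$ has $L'\ge h-d>\lambda\rho$. It is therefore of kind (II), and it increases $h$ and $h-d$ by at most $e$. Consequently
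$$h-d\le\varepsilon\rho+8\lambda\rho+Ne\le2\varepsilon\rho .$$

Suppose that the stage is guided. The quantity $h-t/K$ starts at $0$. It increases by at most $e$ in a round (I), and also in a round that starts with $h-d>\varepsilon\rho$. Every other round starts with $h-t/K\le-\varepsilon\rho$, so the quantity stays negative during that round. Hence $h-t/K\le Ne=\mu\rho$ at all times.

A stage that returns with $G$ alive has $h\ge\rho$. Together with these estimates, this proves (a) and (b).

*Runs.* Suppose that the run is first halted at time $n$. Consider this run together with the chain of successive inner runs that contain jump $n-1$. All of them are halted at time $n$, so none of them opens another inner run or guided stage. At most one guided stage called directly by one of them contains jump $n-1$. Only that stage can add drift to $G$ from time $n-1$ on. By (a), this proves (d).

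Call a cycle *complete* if its stage has returned with $G$ alive. Every cycle that is followed by another one is complete. We claim that a complete cycle has nonnegative surplus.

If step 1 was skipped, the stage is simple, and the claim follows from (b). Otherwise the inner run was halted although the outer one was not. So its surplus reached $r$ at some time. The rest of the inner run has surplus at least $-e$, and the stage has surplus $t/K-h\ge-\mu\rho$. The total is at least $r-2\mu\rho\ge0$, by (4).

Any part of a cycle has surplus at least $-e-4\rho\ge-5\rho$. A time interval of the loop consists of complete cycles and at most two parts of cycles. Its surplus is therefore at least $-10\rho$. The final brake contributes at least $-8Br$. Since $10M\le B$, this proves (c). ∎

Part (c) bounds the motion of $y$ by $1/K$ times the drift, up to an additive error. The next lemma gives a strictly smaller coefficient for motion away from a point of the polyhedron.

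**Lemma 3.4.** *Let $k\le T$ be times of a run of radius $r$. Let $\|v'-v\|\le3\theta$, and suppose that the points*
$$w_n=w_k+(s(n)-s(k))v'$$
*satisfy $w_n\in D_n$ for $k\le n\le T$. Then $\varphi_n=\|x_n-w_n\|$ satisfies*
$$\varphi_T-\varphi_k\le(1-\delta)\frac{s(T)-s(k)}K+9Br .$$

*Proof.* We use the same induction as before. The function
$$V(i,j)=\varphi_j-\varphi_i-(1-\delta)\frac{s(j)-s(i)}K$$
is additive over time intervals. Since $3\theta K\le1-\delta$, it satisfies $V(i,j)\le\|y(j)-y(i)\|$.

Let $[i,j]$ be the time interval of the stage in a complete cycle contained in $[k,T]$. At time $j$ we have $\|a-w_j\|\le\varphi_i+3\theta t$. Lemmas 2.1 and 3.3(b) give
$$\varphi_j\le\varphi_i+3\theta t+(1-2\delta)(t/K+\mu\rho).$$
Using $3\theta K\le\delta/2$ and $t\ge K\rho/2$, we obtain
$$V(i,j)\le-\delta\rho/4+\mu\rho\le-e .$$
By induction, $V\le e$ on any part of an inner run that lies in $[k,T]$. So $V\le0$ on complete cycles. Moreover, $V\le e+4\rho$ on a part of a cycle, and $V\le8Br$ on a part of the final brake. Adding these bounds gives $V(k,T)\le9Br$. ∎

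**Lemma 3.5.** *Let $n$ be a time of a compound stage of radius $\rho$, free or guided, which returns at time $j$ with $G$ alive. Let $w\in E$ and $w'\in D_j$ satisfy*
$$\|x_n-w\|\le\varepsilon\rho,\qquad \|w'-w-(s(j)-s(n))v\|\le\varepsilon\rho .$$
*Then $\|x_j-w'\|\le\rho/M$.*

*Proof.* Let $a$ be the anchor at time $j$. By Lemma 3.3(a), both $x_j$ and $w'$ lie within $(1+3\varepsilon)\rho$ of $a$. Since $h\ge\rho$ on return, we also have $\operatorname{dist}(a,D_j)\ge(1-2\varepsilon)\rho$.

If $\|x_j-w'\|>\rho/M$, the distance from $a$ to the midpoint of $x_j$ and $w'$ is at most
$$(1+3\varepsilon)\big(1-\delta_E(\tfrac1{2M})\big)\rho\le(1+3\varepsilon)(1-8\varepsilon)\rho<(1-2\varepsilon)\rho .$$
This is impossible, because the midpoint lies in $D_j$. ∎

**Lemma 3.6.** *Let $w\in\Omega$.*

*(a) A free stage of radius $\rho$ that is opened within distance $\rho/2$ of $w$ never returns. All its points lie within $3\rho$ of $w$.*

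*(b) Let jump $n$ be made in the loop of a run of radius $r$. Suppose that $\|x_n-w\|\le\varepsilon r$, or that the run is opened at time $n$ and $\|x_n-w\|\le r$. Then the run never returns, it gains a drift of at most $Br$ after time $n$, and $\|x_m-w\|\le3Br$ for all $m\ge n$.*

*Proof.* In (a), the anchor is fixed and $w\in D$, so $d\le\rho/2$ at all times. The assertions follow from Lemma 3.3(a) and (b).

For (b), put $\rho=Mr$. We claim that
$$s(T)-s(n)\le5K\rho \tag{8}$$
at every time $T\ge n$ of the run at which $G$ is alive.

Suppose not, and let $T$ be the first time that violates the claim. Then jump $T-1$ adds drift, so it is made in the loop. Moreover, $s(T)-s(n)\le7K\rho\le L$ by (5). Put
$$v'=\frac{P_{D_T}z-w}L,\qquad w_k=w+(s(k)-s(n))v',\qquad\varphi_k=\|x_k-w_k\|\qquad(n\le k\le T).$$
Each $w_k$ lies on the segment $[w,P_{D_T}z]$, so $w_k\in D_T\subset D_k$. Since $G$ is alive and $r\le\theta L$,
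$$\|v'-v\|\le\frac{\operatorname{dist}(z,D_T)+\|w-x_n\|+\|x_n-o\|}L\le3\theta .$$
We follow the run through three consecutive periods.

*First period.* If jump $n$ belongs to an inner run, put $n_1=n$. This is the situation when the run is opened at time $n$, because $\psi(x_n)\le r<\rho$.

Otherwise jump $n$ belongs to a stage of step 2, and $\|x_n-w\|\le\varepsilon r$. This stage is compound, since $\psi(x_n)<\rho$. It gains a drift of at most $2K\rho$, so it returns at a time $n_1<T$. Lemma 3.5 applies with $w'=w_{n_1}$, because $6\theta K\le\varepsilon$. In both cases,
$$\varphi_{n_1}\le r,\qquad s(n_1)-s(n)\le2K\rho .$$

*Second period.* If jump $n_1$ does not belong to an inner run, put $n_2=n_1$. Otherwise let $i\le n_1$ be the opening time of that inner run. For its times $k\in[n_1,T]$, put $b_k=(s(k)-s(n_1))/K$.

If the inner run is not halted at time $k$, then
$$\sigma(n_1,k)\le\sigma(i,k)-\sigma(i,n_1)\le r+e .$$
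Applying Lemma 3.4 to the inner run, we get
$$b_k-r-e\le\|y(k)-y(n_1)\|\le\varphi_k+\varphi_{n_1}+3\theta Kb_k\le2r+\big(1-\tfrac\delta2\big)b_k+e .$$
Since $2e\le r$, this gives $b_k\le8r/\delta$. By Lemmas 3.3(d) and 3.4, all times $k\in[n_1,T]$ of the inner run, halted or not, satisfy
$$b_k\le9r/\delta\le\rho/4,\qquad\varphi_k\le r+b_k+e\le11r/\delta\le\rho/4 .$$
So the inner run returns at a time $n_2<T$. In both cases,
$$\varphi_{n_2}\le\rho/4,\qquad s(n_2)-s(n_1)\le K\rho/4 .$$

*Third period.* The loop has not ended, so a guided stage of radius $\rho$ is opened at time $n_2$. Since $w_{n_2}\in D_T\subset D_{n_2+1}$, we have $\operatorname{dist}(x_{n_2},D_{n_2+1})\le\rho/4$. The stage is therefore not simple. At its times $k\le T$,
$$h\le d+2\varepsilon\rho\le\|a-w_k\|+2\varepsilon\rho\le\rho/4+3\varepsilon\rho<\rho .$$
As $G$ is alive, the stage has not returned by time $T$. It gains a drift of at most $2K\rho$. Hence
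$$s(T)-s(n)\le2K\rho+K\rho/4+2K\rho<5K\rho .$$
This contradiction proves (8).

By (8) and Lemma 3.3(d), the run gains a drift of at most $7K\rho\le Br$ after time $n$. By Lemma 3.3(c), every time $m\ge n$ of its loop satisfies
$$\|x_m-w\|\le r+7K\rho+7\rho+10\rho\le8K\rho=Br/2 .$$
If the loop ends, part (a) applies to the first stage of $\mathrm{Brake}(Br,r)$. This completes the proof. ∎

**Lemma 3.7.** *Suppose that $\eta=\min_{k\le m}\psi(x_k)>0$, and put $\eta_0=\eta/R$. Count only the jumps $1,\dots,m$.*

*(a) A stage of radius $\rho$ makes at most $(\rho/\eta_0)^\alpha$ jumps.*

*(b) In a time interval in which it gains drift $\Delta s$, a run of radius $r$ makes at most $(2+\Delta s/r)(2Br/\eta_0)^\alpha$ jumps.*

*Proof.* A compound stage or an inner run is opened only after a test $\psi(x)<\rho$. It follows that every call opened up to time $m$ has radius at least $\eta_0$. This proves (a) for simple stages. We continue by induction on the nesting, using $2^\alpha=N(R+2)$.

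A run called by a compound stage gains a drift of at most $\rho$. It therefore makes at most $(R+2)(2B/R)^\alpha(\rho/\eta_0)^\alpha$ jumps. A round (III) makes at most $2(2\lambda)^\alpha(\rho/\eta_0)^\alpha$ jumps. Both numbers are at most $N^{-1}(\rho/\eta_0)^\alpha$, which proves (a).

For (b), every complete cycle gains a drift of at least $r$. So at most $c=2+\Delta s/r$ cycles make a jump in the interval. The inner runs, the guided stages and the brake together make at most
$$\Big[c\,(R+2)\Big(\frac{2BM}R\Big)^\alpha+cM^\alpha+2B^\alpha\Big]\Big(\frac r{\eta_0}\Big)^\alpha\le c\Big(\frac{2Br}{\eta_0}\Big)^\alpha$$
jumps. ∎

*Proof of Theorem 3.2.* Call runs and free stages *guards*. The calls containing jump $n$ form a nested chain. In this chain, the radius of each guard is at least $1/R$ times that of the preceding guard. The innermost guard has radius at most $\psi(x_n)$. This gives the following observation.

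$(*)$ If $\tau>\psi(x_n)$ and some guard containing jump $n$ has radius at least $\tau$, then the innermost such guard has radius less than $R\tau$. If that guard is a run, jump $n$ is made in its loop.

The last assertion holds because every stage in the brake of a run has at least the radius of the run.

Fix $w\in\Omega$ and a time $n$ with $\psi(x_n)>0$, and put $\omega=\|x_n-w\|$. We prove the following claim.

*Claim.* We have $\|x_m-w\|\le3BR^2\omega/\varepsilon$ for all $m\ge n$. Moreover, all jumps from time $n$ on are made in finitely many guards whose radii add up to at most $R^2\omega/\varepsilon$. A run of radius $r$ among these guards gains a drift of at most $Br$ after time $n$.

Let $\rho_0$ be the radius of the outermost stage containing jump $n$.

**Case 1.** Suppose that $\rho_0<\omega/\varepsilon$. Let $\rho_1$ be the first of $16\rho_0,16^2\rho_0,\dots$ that is at least $8\omega$. Then $\rho_1\le16\omega/\varepsilon$. From time $n$ up to the opening of the outermost stage of radius $\rho_1$,
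$$\|x-w\|\le\omega+4\rho_1/15<\rho_1/2 .$$
If that stage is opened, Lemma 3.6(a) applies to it. The Claim follows.

**Case 2.** Suppose that $\rho_0\ge\omega/\varepsilon$. By $(*)$, jump $n$ is made in a guard of radius $r\in[\omega/\varepsilon,R\omega/\varepsilon)$. If this guard is a run, the Claim follows from Lemma 3.6(b).

Suppose that it is a free stage. Its points lie within $5r$ of $w$, so the Claim holds unless the stage returns at a time $j$ with $\psi(x_j)>0$. In that event Lemma 3.5 gives
$$\psi(x_j)\le\|x_j-w\|\le r/M .$$

We show that a guard of radius at least $r/2$ is opened at time $j$. Let $P$ be the outermost call that returns at time $j$, and let $P'$ be the next call opened. The last call opened directly by a returning run has the radius of that run. The last call opened directly by a returning compound stage has $1/R$ times its radius. Hence $P$ has radius at least $r$, and at least $Rr$ if $P$ is a guided stage. There are three possibilities.

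- If $P$ is a guided stage of radius $\rho$, then $P'$ is a guard of radius at least $\rho/R\ge r$, or another guided stage of radius $\rho\ge Rr$.
- If $P$ is an inner run, then $P'$ is a free stage of larger radius, or a guided stage of radius at least $Rr$.
- In every other case, $P'$ is a guard with at least half the radius of $P$.

A guided stage of radius at least $Rr$ opened at time $j$ is compound, and it immediately opens a run of radius at least $r$. So a guard of radius at least $r/2$ is always opened.

By $(*)$ with $\tau=r/2$, some guard opened at time $j$ has radius $r'\in[r/2,Rr/2)$. Since $\|x_j-w\|\le r'/2$, Lemma 3.6 applies to it. As $r+r'\le R^2\omega/\varepsilon$, the Claim is proved.

Assertion (ii) follows at once; it is trivial when $\psi(x_n)=0$.

For (iii), we may assume that $\eta=\min_{k\le m}\psi(x_k)>0$. Take $w=P_\Omega x_n$. The Claim and Lemma 3.7 give
$$m-n+1\le(2+B)\Big(\frac{2BR^3\omega}{\varepsilon\eta}\Big)^\alpha\le\Big(\frac{\Lambda\omega}\eta\Big)^\alpha ,$$
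which is (iii).

For (i), we may assume that there are infinitely many jumps. While the guide of a run is alive, $x$ stays within $\theta L$ of $o$. So Lemma 3.3(c) gives
$$(1-1/K)\Delta s\le2\theta L+9Br$$
for the drift $\Delta s$ gained by the run. By Lemma 3.3(d), its total drift is finite. Hence every run has finitely many cycles, and every call opens only finitely many calls directly.

By the Claim, some call never returns. It follows that there is an infinite nested chain of calls that never return, and their radii tend to zero.

If this chain contains infinitely many stages, then $(x_n)$ is Cauchy, because a stage of radius $\rho$ stays within $(2+2K)\rho$ of its initial point. Otherwise the chain eventually consists of inner runs with one and the same guide. The drift of this guide is bounded and nondecreasing, so it converges. For all sufficiently large $k\le n$, Lemma 3.3(c) gives
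$$\|x_n-x_k\|\le2(s(n)-s(k))+9Br ,$$
where $r$ can be taken arbitrarily small. So $(x_n)$ is again Cauchy.

Finally, (iii) gives $\liminf\psi(x_n)=0$. The limit therefore belongs to $\Omega$. ∎

**Corollary 3.8.** *Let $E_1$ be uniformly convex, let $E_2$ be any Banach space, and let problem (1) be consistent. Then Algorithm 3.1 with the residual (3) converges strongly to a solution and satisfies (2), with $\Lambda$ depending only on $\delta_{E_1}$. For $E_1=L_p$, $1<p<\infty$, the constant can be chosen to depend only on $p$.*

*If $E_1$ is only superreflexive, the same conclusions hold for the algorithm run in an equivalent uniformly convex norm, with a constant depending only on $E_1$.*

*Proof.* Apply Theorem 3.2. For the last assertion, such a norm exists by Enflo's theorem [10], and a change of norm affects only the constant in (2). ∎

In the spaces of Theorem 1.1, the required subgradient of (3) is
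$$\frac{J^p(x-P_Cx)}{\|x-P_Cx\|^{p-1}}\qquad\text{or}\qquad\frac{A^*J^p(Ax-P_QAx)}{\|A\|\,\|Ax-P_QAx\|^{p-1}},$$
according to which term attains the maximum.

**Corollary 3.9.** *Under the assumptions of Theorem 3.2,*
$$\|x_n-x^*\|\le2\Lambda\min_{k\le n}\operatorname{dist}(x_k,\Omega).$$
*Suppose in addition that $\operatorname{dist}(x,\Omega)\le\kappa\psi(x)$ on a set containing the iterates, where $\kappa\ge1$. Then*
$$\|x_n-x^*\|\le4\Lambda\operatorname{dist}(x_1,\Omega)\,2^{-n/j},\qquad j=\lceil(2\kappa\Lambda)^\alpha\rceil .$$

*Proof.* For $k\le n$, assertion (ii) shows that both $x_n$ and $x^*$ lie within $\Lambda\operatorname{dist}(x_k,\Omega)$ of $P_\Omega x_k$. This gives the first estimate.

Let $\omega_n=\min_{k\le n}\operatorname{dist}(x_k,\Omega)$. Applying (iii) from an index that attains this minimum, we obtain
$$\omega_{n+j}\le\kappa\Lambda j^{-1/\alpha}\omega_n\le\omega_n/2 .$$
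The second estimate follows. ∎

The problem is called *boundedly linearly regular* if such a $\kappa$ exists on every bounded set. The iterates are bounded, so this condition implies linear convergence.

The next two propositions show that the constant in (2) is needed, and that the methods of [17, 19] do not satisfy (2).

**Proposition 3.10.** *Let $E$ be uniformly convex, of dimension at least three, and not a Hilbert space. There are a closed hyperplane $\Omega$, a point $x_1$ and a number $\Lambda_0>1$ such that no sequence starting at $x_1$ and converging weakly to a point of $\Omega$ satisfies (2) with $\Lambda<\Lambda_0$.*

*Proof.* By a theorem of James [14], a normed space of dimension at least three is an inner product space if every closed hyperplane through $0$ is the range of a linear projection of norm one. Choose a closed hyperplane $\Omega$ through $0$ without this property, and fix $x_1\notin\Omega$. For $x\in\Omega$, the linear projection onto $\Omega$ that maps $x_1$ to $x$ has norm
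$$F(x)=\sup_{w\in\Omega}\frac{\|x-w\|}{\|x_1-w\|}>1 .$$
The function $F$ is convex, lower semicontinuous and coercive. It therefore attains a minimum $\Lambda_0>1$ on $\Omega$. If $x_n\rightharpoonup x\in\Omega$ and (2) holds, then $F(x)\le\Lambda$. ∎

**Proposition 3.11.** *Let $E=\ell_p^2$ with $p>2$, and let $u=(1,0)$. For every $t>0$ there are a half-plane $\Omega$ and a point $w\in\Omega$ such that*
$$\|u-w\|=2t^p,\qquad\|\Pi_\Omega u-w\|\ge t^2 .$$
*Consequently, a method that always converges to $\Pi_\Omega x_1$ does not satisfy (2) with any constant independent of the problem.*

*Proof.* Put $y=(1+t^p,t^2)$ and $\xi=J^py-J^pu$. Then $\xi=(c,t^{2p-2})$ with $c\ge t^p$. Let $\Omega=\{x:\langle\xi,x-y\rangle\ge0\}$. The variational characterization of the Bregman projection gives $\Pi_\Omega u=y$. The point $w=(1+2t^p,0)$ lies in $\Omega$ and has the stated properties. For the last assertion, take $x_1=u$ and let $t\to0$. ∎

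A half-plane is the solution set of a problem (1) with $E_2=\mathbb R$. So Proposition 3.11 applies to Wang's method, and to the scheme of Theorem 1.1 with $x_1=u$.

## 4. An Application

Consider the convexly constrained linear inverse problem
$$Ax=b,\qquad x\in C,$$
with a solution $x^\dagger$. Suppose that only data $b^\nu$ with $\|b^\nu-b\|<\nu$ are available. In iterative regularization, the error with respect to $x^\dagger$ may first decrease and then grow. For Algorithm 3.1, this growth is limited by a constant of the space.

**Corollary 4.1.** *Let $E_1$ be uniformly convex, and let $Q$ be the closed ball of radius $\nu$ about $b^\nu$. Then Algorithm 3.1 with the residual (3) converges linearly to a point $x^*\in C$ with $\|Ax^*-b^\nu\|\le\nu$. For every exact solution $x^\dagger$,*
$$\|x_m-x^\dagger\|\le\Lambda\min_{n\le m}\|x_n-x^\dagger\|\quad(m\ge1),\qquad \|x^*-x^\dagger\|\le\Lambda\inf_n\|x_n-x^\dagger\| .$$
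*The linear rate may depend on the problem and on $\nu$, but $\Lambda$ depends only on $\delta_{E_1}$.*

*Proof.* Since $x^\dagger\in\Omega$, the inequalities follow from Theorem 3.2. It remains to check bounded linear regularity.

Put $\tau=\nu-\|b^\nu-b\|>0$. Given $x$, let $c=P_Cx$ and $t=\min\{1,2\|A\|\psi(x)/\tau\}$. Then $\|Ac-b^\nu\|\le\nu+2\|A\|\psi(x)$, so $(1-t)c+tx^\dagger\in\Omega$. Since $\|c-x^\dagger\|\le2\|x-x^\dagger\|$, we get
$$\operatorname{dist}(x,\Omega)\le\Big(1+\frac{4\|A\|\,\|x-x^\dagger\|}\tau\Big)\psi(x).$$
Corollary 3.9 now applies. ∎

Thus no stopping rule for this sequence improves on its limit by more than the factor $\Lambda$, even a rule that knows $x^\dagger$.

**Example 4.2.** Let $E_1=E_2=L_p[0,1]$ with $1<p<\infty$, and let $A$ be a nonzero integral operator with continuous kernel. Let $C$ and $Q$ be defined by finitely many continuous linear equations and inequalities, and assume that (1) is consistent. The case $p=2$, with a hyperplane and a half-space, is Example 4.2 of [17].

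Only finitely many functionals on $E_1$ enter the definition of $\Omega$. Hoffman's error bound [12], applied in the quotient by their common kernel, gives $\operatorname{dist}(x,\Omega)\le\kappa\psi(x)$ for all $x$. So for every $p$, Algorithm 3.1 converges linearly and satisfies (2).

**Remark 4.3.** We close with three comments on the scope of the results.

1. Compared with Theorem 1.1, we need no smoothness of $E_1$, no modulus of power type, no condition on $E_2$ and no Bregman projection. Taking the maximum of finitely many residuals also covers the multiple-sets problem of [19].

2. We do not claim a computational advantage over the scheme of [17]. A jump uses one value and one subgradient of $\psi$, but it also requires nearest points in polyhedra with a growing number of faces. The constants $\Lambda$ and $\alpha$ have not been optimized. The iterates need not lie in $C$, and the limit is not a prescribed projection of the starting point.

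3. We do not know whether superreflexivity of $E_1$ is necessary for the existence of a strongly convergent method satisfying (2).

## References

[1] C. Bargetz, E. Medjic, On the rate of convergence of iterated Bregman projections and of the alternating algorithm, J. Math. Anal. Appl. 481 (2020), 123482; arXiv:1905.00605.

[2] H. H. Bauschke, J. M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367–426.

[3] H. H. Bauschke, J. M. Borwein, P. L. Combettes, Bregman monotone optimization algorithms, SIAM J. Control Optim. 42 (2003), 596–636.

[4] H. H. Bauschke, T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829 (2026).

[5] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, Proc. ACM–SIAM Symposium on Discrete Algorithms (2020), 1496–1508.

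[6] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002), 441–453.

[7] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[8] J. A. Clarkson, Uniformly convex spaces, Trans. Amer. Math. Soc. 40 (1936), 396–414.

[9] P. L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim. 38 (2000), 538–565.

[10] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, Israel J. Math. 13 (1972), 281–288.

[11] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[12] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

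[13] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[14] R. C. James, Inner products in normed linear spaces, Bull. Amer. Math. Soc. 53 (1947), 559–564.

[15] J. Renegar, B. Grimmer, A simple nearly optimal restart scheme for speeding up first-order methods, Found. Comput. Math. 22 (2022), 211–256.

[16] F. Schöpfer, T. Schuster, A. K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Problems 24 (2008), 055008.

[17] Y. Shehu, Strong convergence result of split feasibility problems in Banach spaces, Filomat 31:6 (2017), 1559–1571.

[18] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[19] F. Wang, A new algorithm for solving the multiple-sets split feasibility problem in Banach spaces, Numer. Funct. Anal. Optim. 35 (2014), 99–110.
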